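# Learning the Linear Quadratic Regulator without Decodability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LQR with rich observations (RichLQR) of Mhammedi et al. (2020), a latent linear system is controlled through an unknown nonlinear sensor. Their guarantee assumes that each observation determines the latent state. They support this assumption with a lower bound: with a noisy sensor, learning a decoder can take exponentially many samples in a power of $1/\varepsilon$, even in one dimension. We show that control faces no such barrier. Consider a stable, controllable system with Gaussian process noise, an *arbitrary* sensor, and any finite class $\Pi$ of history-dependent policies with bounded inputs. For every fixed $\gamma>0$, an $\varepsilon$-optimal member of $\Pi$ can be learned from $2^{O(d)}\,\mathrm{poly}(T)\,\varepsilon^{-2-\gamma}\ln|\Pi|$ trajectories, where $d$ is the latent dimension and $T$ the horizon. We need no decoder, sensor model, observability condition or realizability assumption. We also prove a lower bound of $2^{\Omega(d)}/\varepsilon^2$. Exponential dependence on $d$ is necessary even for bi-Lipschitz sensors with additive Gaussian noise.

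## 1 Introduction

Cameras are noisy, objects get occluded, and a single frame does not show velocity. Real observations therefore rarely determine the state. Yet the guarantee of Mhammedi et al. [1] for the RichLQR assumes *perfect decodability*: some function in a known class maps every observation to the exact state.

Their lower bound for noisy sensors concerns learning the decoder. They note that it does not cover learning a good *policy*, and they pose learning under weaker decodability as an open direction. The control problem itself changes in this case. An optimal policy must use the whole history, and it may steer toward states where the sensor is more informative.

This paper determines, up to lower-order factors and constants in exponents, how the sample complexity depends on accuracy and dimension when nothing is assumed about the sensor.

### 1.1 LQR with Arbitrary Observations

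We study the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t\sim q(\cdot\mid x_t),\qquad x_0=0.$$
Here $x_t\in\mathbb R^d$, the input has dimension at most $d$, and the $w_t$ are i.i.d. $\mathcal N(0,\Sigma)$. The *sensor* $q$ is any Markov kernel into a standard Borel space $\mathcal Y$.

A *policy* $\pi$ consists of an input $u_0$ and measurable maps $u_t=\pi_t(y_{1:t})$, with $\|u_t\|\le U\sqrt d$ for a given $U\ge2$. Its cost is
$$J(\pi)=\mathbb E_\pi\Big[\frac1T\sum_{t=1}^Tc_t\Big],\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$
As in [1], the learner knows $R$ but not $A,B,\Sigma,Q$ or $q$. During training it may apply any inputs, and it sees $y_t$ and $c_t$. Let $\mathcal C_t=[A^{t-1}B\mid\cdots\mid B]$.

**Assumption 1 (Stability and controllability).** We have $Q\succeq I$ and $R\succeq0$. A known number $\Psi\ge2$ bounds
$$\textstyle\sum_{j\ge0}\|A^j\|,\quad\|B\|,\quad\|\Sigma\|,\quad\|\Sigma^{-1}\|,\quad\|Q\|,\quad\|R\|,\quad1/\sigma_d(\mathcal C_d).$$

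**Theorem 1.1 (Main theorem).** *For every $\gamma>0$ there are a constant $C=C(\Psi,\gamma)$ and an algorithm with the following guarantee. Under Assumption 1, for every sensor, every finite policy class $\Pi$ and all $\varepsilon,\delta\in(0,1/2]$, the algorithm uses at most*
$$(U^dT)^{C}\cdot\frac{\ln(2|\Pi|)\,\ln(1/\delta)}{\varepsilon^{2+\gamma}}$$
*trajectories of length $T+d+1$. With probability at least $1-\delta$, it returns estimates with $|\widehat J(\pi)-J(\pi)|\le\varepsilon$ for all $\pi\in\Pi$.*

Minimizing $\widehat J$ gives a policy within $2\varepsilon$ of the best in $\Pi$. If the sensor lies in a known class, the learner can compete with all policies (Corollary 3.1). Neither the exponential in $d$ nor the exponent $2$ can be avoided.

**Theorem 1.2 (Lower bound for policies).** *There is an absolute constant $c>0$ such that the following holds for all large $d$. Let $A=I/2$, $B=\Sigma=Q=R=I$ and $T=U=2$. Consider learners that know these values and see the latent state during training.*

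*(a) There is a class of at most $2^d$ sensors $y=g(x)+\mathcal N(0,I_{2d})$, with $\|x-x'\|\le\|g(x)-g(x')\|\le c^{-1}\|x-x'\|$, on which finding a $(d/100)$-optimal policy with probability $1/2$ requires $2^{cd}$ observations.*

*(b) For each $\varepsilon\le d/100$ there is a class of at most $2^d$ sensors on which finding an $\varepsilon$-optimal policy with probability $1/2$ requires $2^{cd}/\varepsilon^2$ observations.*

### 1.2 Our Approach

The uncontrolled state process contains a white noise component, so the sensor affects costs only through a Gaussian blur of itself. The hard instances in [1] differ by a rapid oscillation, which this blur erases. Averages against the blurred sensor can be recovered by deconvolution, to accuracy $\eta$, from $\eta^{-C}$ samples.

**Key challenges.** The exponent $C$ is large and depends on the system. Moreover, without a model class the sensor cannot be estimated in total variation at any accuracy.

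**Our solution.** We deconvolve only to the coarse accuracy $\eta\approx\varepsilon^{1/k}$, for a large constant $k$. This splits the sensor into a low-rank part, which can be simulated on the real system, and a remainder. The cost is multilinear in the $T$ copies of the sensor. We expand it and treat two kinds of terms.

- Terms with more than $k$ remainders contribute about $\eta^k\approx\varepsilon$. For this, the remainder only has to be small against a finite class of test functions that we construct from $\Pi$.
- The other terms can be measured for all of $\Pi$ at once, by running a short list of policies and reweighting the outcomes.

### 1.3 Technical Preliminaries

Replacing $x$ by $Q^{1/2}x$ and $\Psi$ by $\Psi^2$, we take $Q=I$. Write $\theta=(A,B,\Sigma)$. Distances between systems are measured by the largest operator norm of a difference.

**Parameters.** Given constants $k,C_1\ge2$ and $C_0$, set
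$$\Gamma=\Big\lceil C_0\Big(U^2+\frac{\ln(2T/\varepsilon)}d\Big)\Big\rceil,\qquad L=T\Gamma^{3d},\qquad\eta=\varepsilon^{1/k}L^{-C_1},\qquad\xi=\eta^k,$$
$$\tau^2=\Psi^{-3},\qquad\sigma^2=\Gamma\tau^2,\qquad\lambda=\Psi^6,\qquad\rho^2=1-\lambda/\Gamma .$$
Constants hidden by $O(\cdot)$ depend only on $\Psi$, and not on $k$, $C_1$ or $C_0$. We choose $C_0$ last and as large as needed. Let $\iota=e^{-c\Gamma d}$ for a small $c=c(\Psi)>0$. For any prescribed $C=C(\Psi)$, a large $C_0$ ensures
$$\iota\le\eta^{Ck}.\tag{1}$$

**Functions and kernels.** Let $\mathbb B=\{x:\|x\|\le\sigma\sqrt d\}$. Functions on $\mathbb B$ carry the supremum norm. Let $\mathcal H$ be the space of polynomials on $\mathbb B$ of degree at most $\Gamma^2d$. Its dimension $D$ is at most $\Gamma^{3d}$.

For a signed kernel $K$ from $\mathbb B$ to $\mathcal Y$, write $(Kg)(x)=\int g(y)K(dy\mid x)$ and
$$\|K\|=\sup_{|g|\le1}\|Kg\|,\qquad\|K\|_{\mathcal G}=\max_{g\in\mathcal G}\|Kg\| .$$
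For a set $S$ of times, $\pi[\bar y_S]$ is the policy that runs $\pi$ with the fixed values $\bar y_S$ in place of the observations at those times.

**Two standard tools.** Every bounded subset of a finite-dimensional space has a *spanner*: a linearly independent subset that represents each element with coefficients in $[-2,2]$ (see [2]). The median-of-means estimator estimates $N$ means of variance at most $v$, each to accuracy $s$ and with total failure probability $\delta$, from $O((1+v/s^2)\ln(N/\delta))$ samples. We use it for all means estimated in Phases II and III.

### 1.4 Related Work

The closest work is [1], which needs $\mathrm{poly}(d)\,T^4\varepsilon^{-6}\ln|\mathcal F|$ trajectories when a perfect decoder lies in a class $\mathcal F$. Dean and Recht [3] learn a perception map nonparametrically. Tian et al. [4] learn representations from costs when the sensor is linear, and our Phase I uses costs in a similar spirit. The influence of inputs on estimation quality is the classical dual effect [5]. Sattar et al. [6] study it for known bilinear sensors.

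Guarantees for partially observed problems typically assume informative observations [7, 8] or states revealed in hindsight [9]. Zhang and Jiang [10] evaluate history-dependent policies using a realizable model class and a revealing condition. They also prove hardness for methods that query a policy only on recorded histories. Our method queries it on synthetic ones. The agnostic bounds of Kearns et al. [11] and Sekhari et al. [12] are exponential in the horizon and the rank, respectively.

Several ingredients have precedents:

- Lemma 2.3 extends the regression of inputs on observations in [1] to higher Hermite degrees. It is a form of Berkson deconvolution [13].
- Synthetic trajectories appear in [14], and signed recombination of experiments in [15].
- Phase II uses an energy increment as in weak regularity [16], and exhaustive enumeration over a sample as in [17].
- Phase III uses spanners [2] and sample compression [18].

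## 2 An Algorithm for LQR with Arbitrary Observations

**Algorithm overview.** Phase I identifies $\theta$ from costs. Phase II learns features of the observations. Phase III uses these features to evaluate every policy. We describe Phases II and III for known $\theta$. Appendix E justifies running them with the estimate from Phase I.

### 2.1 The Blurred Sensor

Write $x_t=v_t+z_t$, where $v_t=\sum_{s<t}A^{t-1-s}Bu_s$ and $z$ is the uncontrolled process. Every policy has $\|v_t\|\le\Psi^2U\sqrt d\le\sigma\sqrt d/2$. Define the blurred sensor
$$\bar q(\cdot\mid x)=\mathbb E_{\zeta\sim\mathcal N(0,I)}\,q(\cdot\mid x+\tau\zeta).$$
For $0\le h\le T$ let
$$\ell_h=\mathbf 1\{h<T\}\|x_{h+1}\|^2+\mathbf 1\{h>0\}\,u_h^\top Ru_h,\qquad\bar\ell_h=\min\{1,\ell_h/(\Gamma d)\}.$$
Both are observed in training, and $J(\pi)=T^{-1}\sum_h\mathbb E_\pi\ell_h$.

**Lemma 2.1 (Blurring).** *The system can be realized jointly with a Gaussian vector $\bar z_{1:T}$ of known law so that, under every policy:*

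1. *Given $\bar z$ and $y_{1:t-1}$, the observation $y_t$ has law $\bar q(\cdot\mid v_t+\bar z_t)$.*
2. *$\mathbb E[\bar\ell_h\mid\bar z,y_{1:h}]=\varphi_h(\bar z,u_{0:h})$ for a known function $\varphi_h\in[0,1]$ that is $2$-Lipschitz in $\bar z$.*
3. *The event $\mathcal E=\{\max_t\|\bar z_t\|\le\sigma\sqrt d/2\}$ has probability at least $1-\iota$, and $|\mathbb E\ell_h/(\Gamma d)-\mathbb E\bar\ell_h|\le\iota$.*

For kernels $\mathbf K=(K_1,\dots,K_h)$ and a weight function $\omega$, define
$$V(\pi,\omega;\mathbf K)=\mathbb E_{\bar z}\Big[\mathbf 1_{\mathcal E}\int\varphi_h(\bar z,u_{0:h})\,\omega(y_{1:h})\prod_{t=1}^hK_t(dy_t\mid v_t+\bar z_t)\Big],$$
where $\pi$ generates the inputs. We omit $\omega$ when it equals $1$. The map $V$ is multilinear in $\mathbf K$, and
$$|V(\pi,\omega;\mathbf K)|\le\|\omega\|_\infty\prod_t\|K_t\|,\qquad\big|\mathbb E_\pi[\omega\bar\ell_h]-V(\pi,\omega;\bar q,\dots,\bar q)\big|\le\iota\|\omega\|_\infty .\tag{2}$$

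**Probes.** Draw $a\sim\mathcal N(0,I_d)$ and $\nu\sim\mathcal N(0,\Psi^3I-\operatorname{Cov}z_d)$. Apply $u_{0:d-1}=\mathcal C_d^\dagger(\sigma\rho a+\nu)$ and record $y=y_d$. We call $(a,y)$ a *probe*. Then $X=x_d/\sigma$ is standard normal and $\rho$-correlated with $a$.

Let $\mu$ be the law of $y$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. We identify a kernel with its density with respect to $\mu$.

**Lemma 2.2 (Low rank).** *On $\mathbb B$, the kernel $\bar q$ has a density bounded by $L$. This density is uniformly within $\iota$ of a function $p(x,y)$ with $|p|\le L$ and $p(\cdot,y)\in\mathcal H$ for every $y$.*

**Lemma 2.3 (Inputs from observations).** *There are a known vector $H(a)$ of at most $D$ orthonormal polynomials, and a known linear map $\Theta$ into $\mathcal H$ of norm at most $\eta^{-7\lambda}$, such that $\mathsf Hg:=\mathbb E[H(a)g(y)]$ satisfies*
$$\|pg-\Theta\,\mathsf Hg\|\le2\eta\|g\|_\mu\qquad\text{for all }g\in L^2(\mu).$$

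### 2.2 Phase I: System Identification

Let $\Sigma_t=\operatorname{Cov}z_t$. Under a fixed input sequence $u$,
$$\mathbb E\|x_t\|^2=u^\top\mathcal C_t^\top\mathcal C_tu+\operatorname{tr}\Sigma_t,\qquad\operatorname{Var}\|x_t\|^2=4u^\top\mathcal C_t^\top\Sigma_t\mathcal C_tu+2\operatorname{tr}\Sigma_t^2 .$$
We estimate these moments at $u=0$, $e_i$ and $e_i+e_j$, for $t\in\{d,d+1\}$. Polarization gives estimates of the four matrices $\mathcal C_t^\top\mathcal C_t$ and $\mathcal C_t^\top\Sigma_t\mathcal C_t$. Let $\hat\theta$ be the system satisfying Assumption 1 that fits them best in Frobenius norm.

**Theorem 2.4 (Guarantee for Phase I).** *Let $\varepsilon_{\rm id}\in(0,1)$. After $O(d^{O(1)}\varepsilon_{\rm id}^{-2})$ trajectories, with probability $0.95$, we have $\|\hat\theta-\theta\|\le\varepsilon_{\rm id}$ up to an orthogonal change of latent basis.*

### 2.3 Phase II: Learning Features

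Set
$$s=\eta^{7\lambda+1},\qquad n_0=\lceil2D/s^2\rceil+1,\qquad b=5L\sqrt{n_0},\qquad\beta=13D\eta,$$
$$r=\lceil\ln(2|\Pi|)/\eta\rceil,\qquad n=\lceil L^{C_2k}\,b^2r/\xi^2\rceil,$$
where $C_2$ is a large absolute constant. For any prescribed $C=C(\Psi)$, a large $C_0$ ensures
$$n\,|\Pi|\,\eta^{-Ck}\le e^{r/4}.\tag{3}$$

We maintain a list $\mathbf g$ of functions $\mathcal Y\to[-1,1]$, initially empty. We run at most $n_0$ rounds of the following steps, each with fresh probes.

1. **Features.** Estimate $G=\mathbb E[\mathbf g\mathbf g^\top]$ by $\widehat G\succeq0$, and put $\tilde{\mathbf g}=(\widehat G+I)^{-1/2}\mathbf g$. Estimate $M=\mathbb E[H\tilde{\mathbf g}^\top]$ by $\widehat M$. Both estimates are made to operator norm accuracy $s$. Let the columns of $O$ be an orthonormal basis of the row space of $\widehat M$. Define
$$\psi=O^\top\tilde{\mathbf g},\qquad Pg=\psi^\top\mathbb E[\psi g],\qquad\hat p(\cdot,y)=\Theta\widehat MO\psi(y).$$
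2. **Candidates.** Draw $\bar y^{(1)},\dots,\bar y^{(n)}\sim\mu^{\otimes T}$, and let $\Pi^+=\{\pi[\bar y^{(i)}_S]:\pi\in\Pi,\ i\le n,\ |S|\le k\}$. Note that $\Pi\subseteq\Pi^+$.
3. **Tests.** For each $t\le T$ draw a *pool* of $n$ samples from $\mu$, with empirical law $\hat\mu_t$. Let $\mathcal G$ be the test class that Lemma C.2 builds from $\Pi^+$ and the pools. Add the functions $\operatorname{sign}(w^\top\psi)$, for $w$ in a minimal $\eta$-net of the Euclidean ball of radius $L$.
4. **Check.** Estimate $\mathsf H(I-P)g$ to accuracy $s$ for all $g\in\mathcal G$. If some estimate has norm at least $4s$, append that $g$ to $\mathbf g$. Otherwise stop.

The low-rank part of the sensor and its remainder are $p^\parallel=pP$ and $p^\perp=p-p^\parallel$. Explicitly, $p^\parallel(x,y)=\sum_j(p\psi_j)(x)\,\psi_j(y)$.

**Theorem 2.5 (Guarantee for Phase II).** *Phase II uses $n\eta^{-O(1)}$ trajectories. With probability $0.95$ it stops, and in the last round:*

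1. *$\psi$ has at most $D$ coordinates, $\mathbb E[\psi\psi^\top]\preceq I$, and $\|\psi(y)\|^2\le n_0$.*
2. *$(p^\parallel-\hat p)(x,y)=\sum_j\delta_j(x)\psi_j(y)$, with $\delta_j\in\mathcal H$ and $\|\delta_j\|\le3\eta$.*
3. *$\|p\|,\|p^\parallel\|,\|\hat p\|\le1+\beta$ and $\|p^\perp\|_{\mathcal G}\le\beta$.*

### 2.4 Phase III: Evaluating All Policies

We use the objects from the last round and treat each $h$ separately. Fix a spanner $f_1,\dots,f_D$ of the unit ball of $\mathcal H$, and put $\psi_0=1$.

**Embedding the policies.** Consider the sequences $\mathbf K$ that have a kernel $f_\alpha(x)\psi_j(y)$ at no more than $2k$ times and $\hat p$ at all other times. There are $D_1=L^{O(k)}$ of them. Define $\Phi(\pi)=(V(\pi;\mathbf K))_{\mathbf K}$. Let $\widehat\Phi(\pi)$ be the same vector with $\hat\mu_t$ in place of $\mu$ at time $t$. The learner can compute $\widehat\Phi$.

**Choosing experiments.** For each $S\subseteq[h]$ with $|S|\le k$, choose policies $\pi_{S,i}$ among the candidates $\pi[\bar y_S^{(j)}]$ whose embeddings form a spanner of these candidates' embeddings. For $\pi\in\Pi$, define weights by
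$$\widehat\Phi(\pi[y_S])=\sum_i\omega^\pi_{S,i}(y_S)\,\widehat\Phi(\pi_{S,i}),\qquad|\omega^\pi_{S,i}|\le2.\tag{4}$$
If no such representation exists, set the weights to zero.

**Running them.** For each $E\subseteq[h]$ with $|E|\le2k$, draw fresh $\tilde y_t\sim\mu$ for $t\in E$, and run $\pi_{S,i}[\tilde y_E]$ on the system. Put $\tilde y_t=y_t$ for $t\notin E$, and record
$$Z^\pi_{S,i,E}=\bar\ell_h\cdot\omega^\pi_{S,i}(\tilde y_S)\prod_{t\in E}\psi(y_t)^\top\psi(\tilde y_t).$$
The same run serves every $\pi\in\Pi$. Let $\widehat Z^\pi_{S,i,E}$ estimate its mean from $n$ runs, and output
$$\widehat V_h(\pi)=\sum_{S,S'}\ \sum_i\ \sum_{E\subseteq S\cup S'}(-1)^{|S'|+|E|}\,\widehat Z^\pi_{S,i,E},\tag{5}$$
where $S$ and $S'$ range over disjoint subsets of $[h]$ of size at most $k$.

**Theorem 2.6 (Guarantee for Phase III).** *Phase III uses $nL^{O(k)}$ trajectories. With probability $0.9$ over Phases II and III, we have $|\widehat V_h(\pi)-\mathbb E_\pi\bar\ell_h|\le L^{O(k)}\xi$ for all $h$ and all $\pi\in\Pi$.*

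## 3 Extensions

**Corollary 3.1 (Competing with all policies).** *Suppose the sensor, in the original latent coordinates, belongs to a known finite class $\mathcal Q$. With probability $1-\delta$, a policy with $J(\hat\pi)\le\inf_\pi J(\pi)+\varepsilon$ can be learned from*
$$(U^dT)^{C(\Psi,\gamma)}\,\varepsilon^{-2-\gamma}\ln(2|\mathcal Q|)\ln(1/\delta)$$
*trajectories.*

This covers the noisy model $y=f_\star^{-1}(x)+\mathcal N(0,I)$ of [1], with $|\mathcal Q|=|\mathcal F|$. In particular it covers, at every horizon, the pair of sensors in their lower bound.

## 4 Discussion

For fixed conditioning and input scale, dropping decodability costs a factor $2^{\Theta(d)}$ and leaves a nearly parametric rate in $\varepsilon$. The result has three limitations.

- It is statistical. The algorithm enumerates exponentially many tests, whereas the algorithm of [1] is oracle-efficient.
- The exponent $C$ depends on $\Psi$ and $\gamma$. We do not know whether a universal power of $T$, or $\gamma=0$, is attainable.
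- We keep the stability and Gaussianity assumptions of [1]. We also take $x_0=0$ and bound the inputs of the policies being compared.

## Appendix

**Organization.** Appendix A proves the lower bound. Appendices B and C contain tools. Appendix D analyzes the three phases, and Appendix E proves the main theorem.

## A Lower Bound for Policies

Notation here is local, and $o(\cdot)$ refers to $d\to\infty$, uniformly in all other quantities.

**Reduction to estimation.** Write $m=u_0$ and $\hat x=-4u_1$. Completing the square gives
$$16J=17d+9\|m\|^2+\mathbb E\|x_1-\hat x(y_1)\|^2+8\,\mathbb E\|u_2\|^2,\qquad x_1\sim\mathcal N(m,I).$$
Let $F(m)=9\|m\|^2+\inf\mathbb E\|x_1-\hat x(y_1)\|^2$, where the infimum is over estimators with $\|\hat x\|\le8\sqrt d$. The first input of an $\varepsilon$-optimal policy satisfies $F(m)\le\inf F+16\varepsilon$.

**Hidden shells.** Let $d/200\le r^2\le d/9$. For small $c_1>0$, the sphere of radius $r$ contains $M=\lceil e^{c_1d}\rceil$ points $m_i$ at mutual distance at least $r$. Define
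$$\mathcal W_i=\big\{x:\big|\,\|x-m_i\|^2-d\,\big|\le r^2/8\big\}.$$
Call $m$ *far from $i$* if $\Delta:=\|m-m_i\|\ge r/2$. Every $m$ is far from all but at most one index.

If $m$ is far from $i$ and $m+w\in\mathcal W_i$, then either $2\langle m-m_i,w\rangle\le-\Delta^2/4$ or $\|w\|^2\le d-\Delta^2/4$. For standard normal $w$ this has probability $e^{-\Omega(d)}$, which is at most $1/M$ when $c_1$ is small. Hence $\sum_i\mathbb P(m+w\in\mathcal W_i)\le2$ for every $m$.

Given the past, every state is normal with covariance $I$. So if $N_i$ counts the visits to $\mathcal W_i$ among $N$ observations, every learner satisfies
$$\textstyle\sum_i\mathbb EN_i\le2N.\tag{6}$$
In both constructions, sensor $i$ agrees with a reference sensor $0$ outside $\mathcal W_i$.

**Proof of (a).** Take $r^2=d/100$. Let $\chi_i\in[0,1]$ equal $1$ where $|\|x-m_i\|^2-d|\le r^2/16$, vanish outside $\mathcal W_i$, and interpolate linearly in $\|x-m_i\|^2$. Set
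$$g_0(x)=(x,0),\qquad g_i(x)=\big(x,\ 4\chi_i(x)(x-m_i)\big).$$
On $\mathcal W_i$ we have $\|\nabla\chi_i\|=O(d^{-1/2})$ and $\|x-m_i\|=O(\sqrt d)$. So $g_i$ is bi-Lipschitz as claimed.

At $m=m_i$, estimate $x$ by $m_i$ plus a quarter of the second block of $y$, projected onto the allowed ball. This gives $F_i(m_i)\le0.09d+d/16+o(d)\le0.16d$.

If $m$ is far from $i$, the observation agrees with that of sensor $0$ with probability $1-o(1)$. Under sensor $0$ the posterior is normal with covariance $I/2$. Any estimator therefore has squared error at least $d/2-o(d)$ with probability $1-o(1)$, and $F_i(m)\ge d/2-o(d)$.

Thus the first input of a $(d/100)$-optimal policy identifies $i$. Couple the interactions under sensors $0$ and $i$ until the first visit to $\mathcal W_i$. By (6), the success probability averaged over $i$ is at most $(1+2N)/M$. This forces $N\ge2^{cd}$.

**Proof of (b).** Sensor $i$ outputs $x$ with probability $s_i(x)$ and the symbol $\bot$ otherwise. Let
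$$s_0(x)=\mathbf 1\{\|x\|\le4\sqrt d\}\Big(\tfrac18+\tfrac12\mathbf 1\{\|x\|^2\ge1.01d\}\Big).$$
For any $s_i\le7/8$ supported on the same ball,
$$F_i(m)=9\|m\|^2+\min_v\mathbb E\big[(1-s_i(x))\|x-v\|^2\big].$$
The minimizer $v_i=\mathbb E[x\mid\bot]$ satisfies $\|v_i-m\|^2\le8$ by Jensen's inequality, so it is an allowed estimate. It follows that $F_0(m)=9\|m\|^2+d\,\mathbb P(\bot)+o(d)$.

This is at least $7d/8-o(d)$ when $\|m\|^2\le d/200$, and it equals $0.555d+o(d)$ when $\|m\|^2=d/50$. Since $F_0$ is continuous and rotation invariant, it attains its minimum $F_0^\star$ on a whole sphere with $d/200\le r^2\le d/9$. Use this radius, and set
$$s_i=s_0+\kappa\mathbf 1_{\mathcal W_i},\qquad\kappa=20\varepsilon/d\le1/5.$$

Using the estimate $v_0$ gives $F_i(m_i)\le F_0^\star-\kappa(d-o(d))$. If $m$ is far from $i$, Cauchy–Schwarz gives
$$F_i(m)\ge F_0(m)-\kappa\,\mathbb E\big[\mathbf 1_{\mathcal W_i}\|x-v_i\|^2\big]\ge F_0^\star-\kappa\,o(d).$$
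The gap exceeds $16\varepsilon$, so an $\varepsilon$-optimal policy identifies $i$.

Each visit to $\mathcal W_i$ contributes at most $10\kappa^2$ to the KL divergence from interaction $0$ to interaction $i$. By (6) and Pinsker's inequality, the average success probability is at most $1/M+\sqrt{10\kappa^2N/M}$. Hence $N\ge M/(160\kappa^2)\ge2^{cd}/\varepsilon^2$. ∎

## B Gaussian Tools

**Proof of Lemma 2.1.** The map $z\mapsto(z_t-Az_{t-1})_t=(w_{t-1})_t$ has norm at most $1+\|A\|\le\Psi$. Hence $\operatorname{Cov}(z_{1:T})\succeq\Psi^{-3}I=\tau^2I$. We may therefore write $z=\bar z+\tau\zeta$, where $\zeta$ is standard normal and independent of the Gaussian vector $\bar z$.

The vector $\zeta_t$ is independent of $(\bar z,y_{1:t-1})$, and $v_t$ is a function of $y_{1:t-1}$. Averaging over $\zeta_t$ gives item 1. Averaging over $\zeta_{h+1}$ gives item 2.

Both $z_t$ and $\bar z_t$ have covariance at most $\Psi^3I$. A centered Gaussian $Z$ with such a covariance satisfies $\mathbb E\exp(\|Z\|^2/(4\Psi^3))\le2^{d/2}$. Together with $\ell_h\le3\Psi^4U^2d+2\|z_{h+1}\|^2$, this gives item 3 for large $C_0$. ∎

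**Proof of Lemma 2.2.** The density of $\bar q(\cdot\mid x)$ is $\mathbb E[\varrho(x,X)\mid y]$, where
$$\varrho(x,X)=\Gamma^{d/2}e^{\|X\|^2/2}e^{-t},\qquad t=\|\sigma X-x\|^2/(2\tau^2).$$

If $\|X\|>2\sqrt d$, then $t\ge\Gamma\|X\|^2/8$, so $\varrho\le\Gamma^{d/2}e^{2d-\Gamma d/2}\le\iota$. Here we replace $\varrho$ by zero.

Otherwise $\Gamma^{d/2}e^{\|X\|^2/2}\le\Gamma^d$ and $t\le4.5\Gamma d$. Here we replace $e^{-t}$ by the first $20\Gamma d$ terms of its Taylor series, with error at most $(4.5e/20)^{20\Gamma d}\le e^{-9\Gamma d}$.

The result is a polynomial in $x$ of degree at most $40\Gamma d\le\Gamma^2d$, and it is within $\iota$ of $\varrho$. Let $p$ be its conditional expectation given $y$. ∎

**Proof of Lemma 2.3.** Let $\mathrm{He}_\alpha$ be the orthonormal Hermite polynomials. We use two classical identities, valid for $0<t<1$:
$$\mathbb E_\zeta\,\mathrm{He}_\alpha\big(tv+\sqrt{1-t^2}\,\zeta\big)=t^{|\alpha|}\mathrm{He}_\alpha(v),\qquad\sum_\alpha t^{|\alpha|}\mathrm{He}_\alpha(v)^2=\frac{e^{t\|v\|^2/(1+t)}}{(1-t^2)^{d/2}}.$$
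Take $t^2=1-1/\Gamma$ and put $\chi_\alpha(x)=t^{|\alpha|}\mathrm{He}_\alpha(x/(t\sigma))$. The second identity gives
$$\sum_\alpha t^{-|\alpha|}\chi_\alpha(x)^2\le\Gamma^{d/2}e^d\le\Gamma^d\qquad(x\in\mathbb B).\tag{7}$$

Let $g_\alpha$ be the Hermite coefficients of $X\mapsto\mathbb E[g(y)\mid X]$, so that $\sum_\alpha g_\alpha^2\le\|g\|_\mu^2$. The first identity and Parseval's identity give
$$\bar qg=\sum_\alpha g_\alpha\chi_\alpha,\qquad\mathbb E[\mathrm{He}_\alpha(a)g(y)]=\rho^{|\alpha|}g_\alpha .$$

Let $m=\lceil2\Gamma\ln(\Gamma^d/\eta^2)\rceil$, which is at most $\Gamma^2d$ by (1). Define
$$H=(\mathrm{He}_\alpha)_{|\alpha|\le m},\qquad\Theta v=\sum_{|\alpha|\le m}\rho^{-|\alpha|}v_\alpha\chi_\alpha .$$
By (7) and Cauchy–Schwarz,
$$\|\bar qg-\Theta\mathsf Hg\|^2\le\Gamma^de^{-m/(2\Gamma)}\|g\|_\mu^2\le\eta^2\|g\|_\mu^2 .$$
Likewise $\|\Theta\|^2\le\Gamma^d\rho^{-2m}\le\Gamma^de^{2\lambda m/\Gamma}\le\eta^{-14\lambda}$, using $\Gamma^d\le1/\eta$. Finally $\|pg-\bar qg\|\le\iota\|g\|_\mu$. ∎

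## C Learning Theory Tools

Call a kernel *tame* if its density satisfies $K(\cdot,y)\in\mathcal H$ and $|K|\le b$. For a sequence of tame kernels let $c(\mathbf K)=\prod_t\max\{1,\|K_t\|\}$. Let $\widehat V(\pi;\mathbf K)$ denote $V(\pi;\mathbf K)$ with $\hat\mu_t$ in place of $\mu$ at time $t$. In both lemmas, $\pi$ and $\mathbf K$ are fixed before the pools are drawn.

**Lemma C.1 (Synthetic trajectories).** *With probability $1-e^{-r}$, we have $|\widehat V(\pi;\mathbf K)-V(\pi;\mathbf K)|\le3c(\mathbf K)\xi$.*

**Proof.** Fix $\bar z\in\mathcal E$. Define $F_h=\varphi_h$ and
$$F_{t-1}(y_{1:t-1})=\int F_t(y_{1:t})\,K_t(v_t+\bar z_t,y_t)\,\mu(dy_t).$$
Define $\widehat F_t$ in the same way from the pools. It depends only on the pools after time $t$. Put $\bar c_t=\prod_{j>t}\max\{1,\|K_j\|\}$ and $e_t=\sup_{y_{1:t}}\|\widehat F_t-F_t\|_{L^r}$. Then $|F_t|\le\bar c_t$, and
$$\widehat F_{t-1}-F_{t-1}=\int(\widehat F_t-F_t)K_t\,d\mu+\int\widehat F_tK_t\,d(\hat\mu_t-\mu).$$

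The first term has $L^r$ norm at most $\|K_t\|e_t$, by Minkowski's inequality.

For the second, symmetrization and Khintchine's inequality show that a centered average of $n$ i.i.d. copies of $Z$ has $L^r$ norm at most $2\sqrt{r/n}\,\|Z\|_{L^r}$. Apply this conditionally on the later pools, then integrate over them. The resulting bound is $2b\sqrt{r/n}\,(\bar c_t+e_t)\le\frac{\xi}{2T}(\bar c_t+e_t)$.

Therefore
$$\bar c_{t-1}+e_{t-1}\le\max\{1,\|K_t\|\}\Big(1+\frac{\xi}{2T}\Big)(\bar c_t+e_t),$$
which gives $e_0\le c(\mathbf K)\xi$. Average over $\bar z$ and apply Markov's inequality to the $r$-th power. ∎

The next lemma lets a finite test class replace total variation in the product bound (2).

**Lemma C.2 (Tests certify products).** *From $\Pi^+$ and the pools one can construct a class $\mathcal G$ of functions $\mathcal Y\to[-1,1]$, with $\ln|\mathcal G|\le n\eta^{-O(1)}$, that has the following property. Fix $\pi\in\Pi^+$, a tame sequence $\mathbf K$, and numbers $\kappa_t\in\{\beta,1+\beta\}$. With probability $1-2e^{-r}$,*
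$$\|K_t\|_{\mathcal G}\le\kappa_t\ \text{ for all }t\quad\Longrightarrow\quad|V(\pi;\mathbf K)|\le\prod_t(\kappa_t+2\eta)+4c(\mathbf K)\xi .$$

**Proof.** A *pool history* is a sequence whose $j$-th entry comes from pool $j$. Let $B_t=\prod_{j>t}(\kappa_j+2\eta)\ge\eta^T$. For a pool history $y_{1:t-1}$, consider the function
$$g(y)=\operatorname{clip}_{[-1,1]}\big(\widehat F_t(y_{1:t-1},y)/B_t\big).\tag{8}$$

*Constructing the class.* The learner does not know $\mathbf K$, but $g$ is determined by two sets of parameters.

- The discrete parameters are $\pi,h,t,B_t$ and the history. They take at most $|\Pi^+|(T+1)^4n^T$ values.
- The continuous parameters are $\bar z\in\mathcal E$ and the polynomials $K_j(\cdot,y)$ for $y$ in pool $j$. Their total dimension is at most $Td+nTD$.

The function $\widehat F_t$ is an average of products of $\varphi_h$ with at most $T$ values of these polynomials. By the Markov–Kellogg inequality, each polynomial has gradient at most $(\Gamma^2d)^2b$ on $\mathbb B$. So $g$ is $\eta^{-O(T)}$-Lipschitz in the continuous parameters, uniformly in $y$. A net over all parameter values gives a class $\mathcal G$ of the stated size that approximates every function (8) within $\eta/b$ in supremum norm.

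*The bound.* Fix $\bar z\in\mathcal E$, a time $t$, and the indices of a pool history $y_{1:t-1}$. Both $g$ and $x=v_t+\bar z_t$ are independent of pool $t$. By Hoeffding's inequality,
$$\Big|\int g\,K_t(x,\cdot)\,d\hat\mu_t-(K_tg)(x)\Big|\le\eta\tag{9}$$
except with probability $2e^{-n\eta^2/(2b^2)}$.

Call $\bar z$ bad if (9) fails for some time and history. By the choice of $n$ and (3), each $\bar z$ is bad with probability at most $2Tn^Te^{-n\eta^2/(2b^2)}\le\xi b^{-T}e^{-r}$. Since $|\widehat F_0|\le b^T$, Markov's inequality shows that bad values of $\bar z$ contribute at most $\xi$ to $|\widehat V|$, except with probability $e^{-r}$.

Now assume $\|K_t\|_{\mathcal G}\le\kappa_t$ for all $t$, and let $\bar z$ not be bad. We show by backward induction that $|\widehat F_t|\le B_t$ on pool histories. This holds at $t=h$. If it holds at $t$, the clipping in (8) is inactive on pool $t$. Then (9) and $\|K_tg\|\le\kappa_t+\eta$ give $|\widehat F_{t-1}|\le B_t(\kappa_t+2\eta)=B_{t-1}$.

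Hence $|\widehat V|\le B_0+\xi$, and Lemma C.1 completes the proof. ∎

## D Proofs for Phases I–III

### D.1 Proof of Theorem 2.4

There are $O(d^4)$ moments to estimate, and $\mathbb E\|x_t\|^8=O(d^4)$ under the inputs used. Let $\epsilon\in(0,1)$. By Chebyshev's inequality, $O(d^{O(1)}\epsilon^{-2})$ trajectories ensure, with probability $0.95$, that the four matrices of $\hat\theta$ are within $\epsilon$ of those of $\theta$ in Frobenius norm.

Lemma 5.4 of [19] states that for matrices $X,Y$ with $d$ columns,
$$\min_{O\text{ orthogonal}}\|Y-XO\|_F^2\le\frac{\|YY^\top-XX^\top\|_F^2}{2(\sqrt2-1)\,\sigma_d(X)^2}.$$
So, after an orthogonal change of basis, $\|\widehat{\mathcal C}_{d+1}-\mathcal C_{d+1}\|=O(\epsilon)$.

We have $\mathcal C_{d+1}=[A\mathcal C_d\mid B]=[A^dB\mid\mathcal C_d]$. The errors in $B$, $\mathcal C_d$ and $A\mathcal C_d$ are therefore $O(\epsilon)$. For $t\in\{d,d+1\}$ we have $\|\mathcal C_t\|\le\Psi^2$ and $\|\mathcal C_t^\dagger\|\le\Psi$, so the errors in $A$, $\Sigma_d$ and $\Sigma_{d+1}$ are also $O(\epsilon)$. The same follows for $\Sigma=\Sigma_{d+1}-A\Sigma_dA^\top$. Take $\epsilon$ to be a small multiple of $\varepsilon_{\rm id}$. ∎

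### D.2 Proof of Theorem 2.5

**Sample size.** We have $\mathsf H(I-P)g=\mathbb E[Hg]-\mathbb E[H\psi^\top]\,\mathbb E[\psi g]$. Every scalar mean estimated in Phase II has variance $\eta^{-O(1)}$ and is needed to accuracy $\eta^{O(1)}$. There are at most $n_0=\eta^{-O(1)}$ rounds, and $\ln|\mathcal G|\le n\eta^{-O(1)}$. So $n\eta^{-O(1)}$ probes make all estimates accurate with probability $0.95$. Assume this event.

**Items 1 and 2.** These hold in every round. Item 1 follows from $G\preceq\widehat G+I$, and it implies $0\preceq P\preceq I$ on $L^2(\mu)$. For item 2, note that $\delta_j=p\psi_j-\Theta\widehat MOe_j$ and $\mathsf H\psi_j=MOe_j$. Lemma 2.3 gives $\|\delta_j\|\le2\eta+s\|\Theta\|\le3\eta$.

**Termination.** Let $\mathsf N=(I+\sum_ig_i\otimes g_i)^{-1}$, an operator on $L^2(\mu)$. Equivalently, $\mathsf Ng=g-\mathbf g^\top(G+I)^{-1}\mathbb E[\mathbf gg]$. We claim that
$$\|\mathsf H(I-P)g-\mathsf H\mathsf Ng\|\le2s\qquad\text{whenever }\|g\|_\mu\le1.$$
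Replacing $G$ by $\widehat G$ changes $\mathsf Ng$ by at most $s$, by the resolvent identity and $G\preceq\widehat G+I$. Inserting $OO^\top$ then changes the image under $\mathsf H$ by at most $\|M(I-OO^\top)\|=\|(M-\widehat M)(I-OO^\top)\|\le s$. This proves the claim.

Every appended $g$ therefore has $\|\mathsf H\mathsf Ng\|\ge s$. By the Sherman–Morrison formula, appending it lowers $\operatorname{tr}(\mathsf H\mathsf N\mathsf H^*)$ by
$$\frac{\|\mathsf H\mathsf Ng\|^2}{1+\langle g,\mathsf Ng\rangle}\ge\frac{s^2}2 .$$
Bessel's inequality gives $\|\mathsf H\|\le1$, so this trace lies in $[0,D]$. The loop stops within $n_0$ rounds.

**Item 3.** In the last round $\|\mathsf H(I-P)g\|\le5s$ for all $g\in\mathcal G$. Applying Lemma 2.3 to $(I-P)g$ gives $\|p^\perp\|_{\mathcal G}\le7\eta$. Also $\|p\|\le1+\iota$.

For $x\in\mathbb B$ we have $p^\parallel(x,\cdot)=w_x^\top\psi$, where $w_x=\mathbb E[\psi\,p(x,\cdot)]$ has norm at most $L$. Take $w$ in the net within $\eta$ of $w_x$, and let $g=\operatorname{sign}(w^\top\psi)$. Then
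$$\mathbb E|w_x^\top\psi|\le(p^\parallel g)(x)+2\eta\le\|p\|+9\eta\le1+10\eta .$$
Item 2 gives $\|\hat p\|\le1+10\eta+3D\eta\le1+\beta$. ∎

### D.3 Proof of Theorem 2.6

Write $\approx$ for equality up to $L^{O(k)}\xi$. We use $(\beta+2\eta)^{k+1}\le L^{O(k)}\xi$ and $(1+\beta+2\eta)^T\le2$ throughout.

**Expansion to order $k$.** Suppose $K_t=K_t'+K_t''$ at the times in some set. Expand $V$ from left to right, and stop a branch once $K''$ has been chosen $k+1$ times. This yields all terms with at most $k$ factors $K''$, together with at most $T^{k+1}$ *remainder terms*. Each remainder term has $K''$ at exactly $k+1$ times, and $K'$ or $K$ at the other times of the set.

**Step 0: Good events.** Condition on step 1 of a round, with accurate estimates. The kernels $p,p^\parallel,p^\perp,\hat p$ and $f_\alpha\psi_j$ are then fixed and tame. We claim that, with probability $1-e^{-r/2}$, the following hold for all $h$ and $S$.

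- **(E1)** The conclusion of Lemma C.2 holds for all $\pi\in\Pi^+$ and all $L^{O(k)}$ remainder terms in Steps 1 and 3. Here $\kappa_t=\beta$ at copies of $p^\perp$, and $\kappa_t=1+\beta$ elsewhere.
- **(E2)** $\|\widehat\Phi(\pi)-\Phi(\pi)\|_\infty\le3\bar c\,\xi$ for all $\pi\in\Pi^+$, where $\bar c=\max\{1,\|\hat p\|\}^T$.
- **(E3)** For each $\pi\in\Pi$, outside a set of $y_S$ of $\mu^{\otimes S}$-measure at most $2\xi^2$, the bound in (E2) holds for $\pi[y_S]$ and the representation (4) exists.

Events (E1) and (E2) follow from Lemmas C.1 and C.2 by a union bound, using (3). The first part of (E3) follows from Lemma C.1, Fubini's theorem and Markov's inequality.

For the second part of (E3), condition on the pools, which fixes $\widehat\Phi$. A spanner is named by at most $D_1$ pairs $(\pi',j)\in\Pi\times[n]$. Fix such a list and a policy $\pi$, and condition on the samples $\bar y^{(j)}$ that the list names. Suppose (4) fails for this list on a set of measure above $\xi^2$. Then it holds at all the other samples with probability at most $e^{-\xi^2(n-D_1)}$. The chosen spanner satisfies (4) at every sample. Since $\xi^2n\ge4D_1r$, a union bound over $\pi$ and the at most $(n|\Pi|+1)^{D_1}$ lists proves the claim.

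By a union bound over rounds, these events hold in the last round except with probability $0.02$. There Theorem 2.5 gives $\bar c\le2$ and $\|p^\perp\|\le3$.

**Step 1: Removing high orders.** Fix $\pi\in\Pi$. By (2) and Lemma 2.2, $\mathbb E_\pi\bar\ell_h\approx V(\pi;p,\dots,p)$. Let $V_S(\pi,\omega)$ denote $V$ with $p^\perp$ on $S$ and $p^\parallel$ elsewhere. Expand $p=p^\parallel+p^\perp$ to order $k$. Each remainder term has $c(\mathbf K)\le2\cdot3^{k+1}$, so (E1) gives
$$\mathbb E_\pi\bar\ell_h\approx\sum_{|S|\le k}V_S(\pi,1).\tag{10}$$

**Step 2: Changing the policy.** Write $p^\perp(x,y)=\sum_\alpha f_\alpha(x)e_\alpha(y)$. Each $e_\alpha$ is obtained by applying $I-P$ to a function bounded by $2L$, so $\|e_\alpha\|_\mu\le2L$.

For $\boldsymbol\alpha=(\alpha_t)_{t\in S}$, let $W_{\boldsymbol\alpha}(\pi')$ denote $V(\pi';\cdot)$ with $f_{\alpha_t}\psi_0$ at $t\in S$ and $p^\parallel$ elsewhere. Then $|W_{\boldsymbol\alpha}|\le2$. If $\omega$ depends only on $y_S$, Fubini's theorem gives
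$$V_S(\pi',\omega)=\sum_{\boldsymbol\alpha}\mathbb E_{y_S\sim\mu^{\otimes S}}\Big[\omega(y_S)\,W_{\boldsymbol\alpha}(\pi'[y_S])\prod_{t\in S}e_{\alpha_t}(y_t)\Big].\tag{11}$$

Expand $p^\parallel=\hat p+(p^\parallel-\hat p)$ to order $k$ inside $W_{\boldsymbol\alpha}$. The difference $p^\parallel-\hat p$ has norm at most $\beta$, so (2) bounds the remainder terms. It is also a combination of the kernels $f_\alpha\psi_j$ with coefficients at most $6\eta\le1$. Hence there is a vector $\vartheta_{\boldsymbol\alpha}$ with entries in $[-1,1]$ such that
$$W_{\boldsymbol\alpha}(\pi')\approx\langle\vartheta_{\boldsymbol\alpha},\Phi(\pi')\rangle\qquad\text{for every policy }\pi'.$$
This vector is unknown, but it does not depend on $\pi'$. By (4), (E2) and (E3),
$$W_{\boldsymbol\alpha}(\pi[y_S])\approx\sum_i\omega^\pi_{S,i}(y_S)\,W_{\boldsymbol\alpha}(\pi_{S,i})$$
outside a set of measure $2\xi^2$. On that set both sides are at most $L^{O(k)}$, so by Cauchy–Schwarz it contributes $L^{O(k)}\xi$ to (11). Since $\pi_{S,i}[y_S]=\pi_{S,i}$, we obtain
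$$V_S(\pi,1)\approx\sum_iV_S(\pi_{S,i},\omega^\pi_{S,i}).\tag{12}$$

**Step 3: Returning to the real sensor.** In $W_{\boldsymbol\alpha}(\pi_{S,i})$, expand $p^\parallel=p-p^\perp$ to order $k$ outside $S$. Since $\pi_{S,i}\in\Pi^+$, event (E1) bounds the remainder terms. Summing over $\boldsymbol\alpha$ as in (11) leaves terms with $p^\perp$ on $S\cup S'$ and $p$ elsewhere. Substituting $p^\perp=p-p^\parallel$ gives
$$V_S(\pi_{S,i},\omega^\pi_{S,i})\approx\sum_{S'}\sum_{E\subseteq S\cup S'}(-1)^{|S'|+|E|}\,V^E(\pi_{S,i},\omega^\pi_{S,i}),\tag{13}$$
where $V^E$ has $p^\parallel$ on $E$ and $p$ elsewhere.

**Step 4: Estimation.** For any bounded $F$,
$$\int F(\tilde y)\,p^\parallel(d\tilde y\mid x)=\iint F(\tilde y)\,\psi(y)^\top\psi(\tilde y)\,p(dy\mid x)\,\mu(d\tilde y).$$
So $V^E(\pi_{S,i},\omega^\pi_{S,i})$ is the average over $\tilde y_E$ of $V(\pi_{S,i}[\tilde y_E],\omega';p,\dots,p)$, where $\omega'$ is the factor multiplying $\bar\ell_h$ in $Z^\pi_{S,i,E}$. We have $|\omega'|\le2n_0^{2k}=\eta^{-O(k)}$. By (1), (2) and Lemma 2.2,
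$$\big|\mathbb EZ^\pi_{S,i,E}-V^E(\pi_{S,i},\omega^\pi_{S,i})\big|\le\xi .$$

For the variance, condition on $\tilde y_E$ and on $\bar z\in\mathcal E$. Given the past, $y_t$ has density at most $L$. Hence $(\psi(y_t)^\top\psi(\tilde y_t))^2$ has conditional mean at most $L\|\psi(\tilde y_t)\|^2$. It follows that
$$\mathbb E(Z^\pi_{S,i,E})^2\le4(LD)^{2k}+\iota\,\eta^{-O(k)}\le L^{O(k)}.$$
By (3), all the median-of-means estimates are within $\xi$ of their means, except with probability $0.03$. Combining (10), (12) and (13) with the definition (5) proves the error bound. There are $L^{O(k)}$ experiments, and each run uses at most $2k+1$ trajectories. ∎

## E Main Theorem and Proof

**Lemma E.1 (Changing the system).** *Consider two systems $(A,B,\Sigma,Q)$ that satisfy Assumption 1, share a sensor, and are at distance at most $\epsilon$.*

1. *Suppose both have $Q=I$. If an interaction has $N'$ time steps and $\mathbb E\|u_t\|^2\le\kappa d$ under the first system, with $\kappa\ge1$, then the KL divergence from its first law to its second is $O(N'\kappa d\epsilon^2)$.*
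2. *The cost of any policy differs between the two systems by $O(\sqrt T(U^2d)^{3/2}\epsilon)$.*

**Proof.** One transition contributes $O(\epsilon^2(d+\|x_t\|^2+\|u_t\|^2))$ to the divergence between the joint laws of states, inputs and observations. Stability gives $\mathbb E\|x_t\|^2=O(\kappa d)$. The chain rule proves item 1.

For item 2, the same calculation bounds the Hellinger distance between the trajectory laws by $O(\sqrt{TU^2d}\,\epsilon)$. The average cost has $L^2$ norm $O(U^2d)$ under both laws, so Cauchy–Schwarz bounds the difference of its means. Changing $Q$ adds $O(U^2d\epsilon)$. ∎

**Proof of Theorem 1.1.** First suppose $\theta$ is known, and output $\widehat J(\pi)=\frac{\Gamma d}T\sum_h\widehat V_h(\pi)$. By Theorem 2.6 and Lemma 2.1, with probability $0.9$ the error is at most $L^{O(k)}\xi=\varepsilon L^{O(k)-C_1k}$ for every $\pi\in\Pi$. Choose $C_1=O(1)$ so that this is at most $\varepsilon/2$. The number of trajectories is
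$$N=n\big(\eta^{-O(1)}+L^{O(k)}\big)\le L^{O(k)}\,\varepsilon^{-2-O(1/k)}\ln(2|\Pi|).$$
Choose $k$ so that the term $O(1/k)$ is at most $\gamma/2$.

For unknown $\theta$, run Phase I with $\varepsilon_{\rm id}^{-2}=L^{C_3}N$ for a large constant $C_3$. Then run the algorithm above with $\hat\theta$. Work in the basis given by Theorem 2.4, and compare the true environment with the one that has system $\hat\theta$ and the same sensor. In the latter, the algorithm succeeds with probability $0.9$.

All inputs satisfy $\mathbb E\|u_t\|^2=O(\Gamma d)$. By Lemma E.1 and Pinsker's inequality, the two interactions are within $0.05$ in total variation, and all policy costs differ by at most $\varepsilon/2$. So the estimates are uniformly $\varepsilon$-accurate with probability at least $0.8$. Taking the median of $O(\ln(1/\delta))$ independent repetitions, for each policy, raises this to $1-\delta$.

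The total number of trajectories is at most
$$(T\Gamma^d)^{C'}\varepsilon^{-2-\gamma/2}\ln(2|\Pi|)\ln(1/\delta),\qquad C'=C'(\Psi,\gamma).$$
For $\gamma'\in(0,1]$ and $v\ge0$ we have $1+v\le e^{\gamma'v}/\gamma'$. Therefore $\Gamma^d\le(2C_0U^2/\gamma')^d(2T/\varepsilon)^{\gamma'}$. Taking $\gamma'=\min\{1,\gamma/(2C')\}$ and using $U\ge2$ gives the stated bound. ∎

**Proof of Corollary 3.1.** Take a net of the systems $(A,B,\Sigma,Q)$ that satisfy Assumption 1, fine enough that item 2 of Lemma E.1 gives error at most $\varepsilon/8$. For each net point and each sensor in $\mathcal Q$, put one $(\varepsilon/4)$-optimal policy into $\Pi$. Then $\Pi$ contains an $(\varepsilon/2)$-optimal policy for the true environment, and
$$\ln|\Pi|\le\ln|\mathcal Q|+O\big(d^2\ln(TUd/\varepsilon)\big).$$
Apply Theorem 1.1 with accuracy $\varepsilon/4$ and exponent $\gamma/2$, and return the minimizer of $\widehat J$. ∎
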